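\documentclass{elsarticle}

\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newdefinition{rmk}{Remark}
\newproof{pf}{Proof}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\baff}{\beta_{\mathrm{aff}}}

\begin{document}

\begin{frontmatter}

\title{Optimal Size Exponents for Quantized Controllers of\\ Incrementally Exponentially Stable Switched Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A controller computed on a grid of precision $\eps$ in dimension $n\ge2$ has about $\eps^{-n}$ entries. We determine how far this can be reduced as $\eps\to0$. The systems considered are discrete-time switched systems with $m$ smooth modes, incrementally exponentially stable with rate $\lambda$. The specifications are bounded sets given by finitely many smooth inequalities. Safety and near time-optimal reachability can always be achieved by an axis-parallel decision tree of size $\eps^{-\gamma-o(1)}$, where $\gamma=\max\{n-1,nh/(h+1)\}<n$ and $h=\log m/\log(1/\lambda)$. For almost every level of the constraints, the exponent drops to $n-1$ for reachability and to $n-2$ for safety. Again for almost every level, algebraic decision diagrams with interleaved variable order bring the safety exponent down to $(n-1)(n-2)/(2n-3)<n/2$, and to $\lfloor (n-1)^2/4\rfloor/(n-1)<n/4$ for affine systems with polyhedral constraints. None of these exponents can be improved in its class.
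\end{abstract}

\end{frontmatter}

\section{Introduction}

Controllers synthesized from symbolic models~\cite{Tabuada,GPT,Girard12} are lookup tables indexed by a grid, and their size is a major obstacle to implementation. Girard~\cite{Girard13} proposed to compress them by bisecting the state space until a single mode is admissible throughout each cell, states outside the domain of the controller being ignored. On a planar example, tables with a million entries became trees with $27$ nodes for safety and $2249$ nodes for reachability. The only bound given, however, was that of the grid. The idea has since been developed for decision diagrams, where the optimal determinization of a given table is NP-complete~\cite{Zapreev}, and for learned decision trees~\cite{dtControl}, with large empirical gains. Multi-scale and adaptive abstractions~\cite{GGM,LiLiu} also reduce the number of cells in practice. Abstractions by mode sequences~\cite{LGG} avoid the grid, but represent only states close to the attractor of the system. We know of no result that determines how much compression is possible as the precision $\eps$ tends to zero.

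This paper answers the question for smooth, incrementally exponentially stable switched systems with a fixed sampling period. The safe sets are bounded sets $\{g\ge c\}$, where $g$ is a max-min combination of smooth functions; we call $c$ the margin. The first contribution is that the grid exponent $n$ is never needed: we find the exact worst-case exponent of axis-parallel decision trees. The second contribution concerns almost every margin. There, determinization removes two dimensions from safety controllers and one from reachability controllers. Sharing nodes then reduces safety controllers to less than the square root of the grid size, and to less than its fourth root in the affine case. Table~\ref{tab} lists the exponents. The matching lower bounds apply to every controller meeting the specification, however it was synthesized. Both tree bounds for safety are attained by the bisection procedure of~\cite{Girard13}, applied to one explicit set-valued controller.

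\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\hline
Margins & Controller & Exponent & Theorems\\
\hline
all & tree, safety or reachability & $\max\{n-1,\frac{nh}{h+1}\}$ & \ref{th:safe}, \ref{th:reach}, \ref{th:worst}\\[2pt]
almost all & tree, reachability & $n-1$ & \ref{th:reach2}, \ref{th:lower}\\[2pt]
almost all & tree, safety & $n-2$ & \ref{th:safe2}, \ref{th:lower}\\[2pt]
almost all & diagram, safety & $\frac{(n-1)(n-2)}{2n-3}$ & \ref{th:add}, \ref{th:lower}\\[2pt]
almost all & diagram, safety, affine case & $\frac{\lfloor (n-1)^2/4\rfloor}{n-1}$ & \ref{th:add}, \ref{th:lower}\\[2pt]
\hline
\end{tabular}
\caption{Optimal exponents of $1/\eps$. Here $h=\log m/\log(1/\lambda)$ for $m$ modes and contraction rate $\lambda$. Trees are axis-parallel, and diagrams use the interleaved variable order.}
\label{tab}
\end{table}

Several ingredients are classical. Counting the cells that meet a boundary is the standard analysis of quadtrees~\cite{Hunter}. It does not suffice here, since viability kernels can have very irregular boundaries and approximation errors must not accumulate in closed loop. To control these errors we tighten the constraints along the horizon, as in robust predictive control~\cite{Chisci}. We also use Yomdin's method of piecewise polynomial approximation~\cite{YC}, elementary properties of entropy~\cite{Walters}, and fooling sets for decision diagrams~\cite{Bryant}.

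\section{Quantized Controllers for Switched Systems}

In this section, we fix the assumptions used throughout the paper and prove two counting lemmas.

\subsection{Switched systems}

We consider systems
$$
x^{k+1}=f_{p^k}(x^k),\qquad x^k\in\R^n,\quad p^k\in P,
$$
where $n\ge2$, the set $P$ has $m\ge2$ elements, and each $f_p$ is smooth ($C^\infty$). For a word $w=p^0\cdots p^{k-1}$ of length $|w|=k\ge0$, let $f_w=f_{p^{k-1}}\circ\dots\circ f_{p^0}$. With $\|\cdot\|$ the maximum norm, we assume that for some $M\ge1$ and $\lambda\in(0,1)$,
\begin{equation}\label{eq:stab}
\|f_w(x)-f_w(y)\|\le M\lambda^{|w|}\|x-y\|\qquad\text{for all }w,x,y.
\end{equation}
This holds for the sampled systems of~\cite{GPT,Girard13} when the common $\delta$-GUAS Lyapunov function is bounded above and below by positive multiples of the same power of $\|x-y\|$. We set
$$
h=\frac{\log m}{\log(1/\lambda)},\qquad \gamma=\max\Big\{n-1,\frac{nh}{h+1}\Big\}.
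$$

Let $X=[0,1)^n$, and let $\Omega$ be the closure of the set of points reachable from $X$. Then $f_p(\Omega)\subseteq\Omega$. The set $\Omega$ is compact, by (\ref{eq:stab}) and the telescoping bound $\|f_w(0)\|\le M(1-\lambda)^{-1}\max_p\|f_p(0)\|$.

A \emph{max-min function} is obtained by maxima and minima from finitely many smooth functions on $\R^n$, called its \emph{pieces}. It can always be written as a maximum of minima of pieces. The safe sets and target sets are
$$
S_c=\{g\ge c\},\qquad R_c=\{g'\ge c\},
$$
where $g'\le g$ are max-min functions. A \emph{margin} is a number $c$ such that $S_c\subseteq X$; any bounded safe set can be placed in $X$ by rescaling. We speak of the \emph{affine case} when all modes and all pieces are affine. The function
$$
v(x)=\max_{p^0,p^1,\dots}\ \inf_{k\ge0}g(x^k),\qquad x^0=x,
$$
is Lipschitz on $\Omega$ by (\ref{eq:stab}), and the maximum is attained by compactness. The set $\{v\ge c\}$ is the viability kernel of $S_c$.

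\subsection{Controllers and their size}

A map $K:X\to P$ defines the closed loop $x^{k+1}=f_{K(x^k)}(x^k)$. Let $J_c(x)$ be the least number of steps in which some trajectory from $x$ reaches $R_c$ without leaving $S_c$.

\begin{definition}
The map $K$ is an $\eps$-\emph{safety controller} at margin $c$ if every closed-loop trajectory with $v(x^0)\ge c+\eps$ remains in $S_c$. It is an $\eps$-\emph{reachability controller} at margin $c$ if every closed-loop trajectory with $J_{c+\eps}(x^0)<\infty$ reaches $R_c$, without leaving $S_c$, in at most $J_{c+\eps}(x^0)$ steps.
\end{definition}

These are the guarantees obtained from approximately bisimilar models in~\cite{Girard12,Girard13}, up to a constant factor in $\eps$. As in~\cite{Girard13}, $K$ does not record which initial states are admissible. Decreasing $\eps$ only strengthens the requirement, so we always take $\eps$ to be a small power of $1/2$.

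A \emph{tree} is a binary decision tree that compares single coordinates with constants and has modes at its leaves. Its leaves partition $X$ into axis-parallel boxes. A \emph{diagram} is an algebraic decision diagram~\cite{Bahar}, that is, an ordered binary decision diagram with modes at its sinks. It reads the first binary digits of $x_1,\dots,x_n$, then their second digits, and so on. In both cases the \emph{size} is the number of nodes.

A \emph{cell} of side $\delta=2^{-l}$ is a set $B=x_B+[0,\delta)^n\subseteq X$ with $x_B\in\delta\Z^n$. Splitting a cell into $2^n$ cells takes $2^n-1$ tests. A \emph{dyadic tree} is obtained from $X$ by repeated splitting. It is both a tree and a diagram, and its size is proportional to one plus the number of cells split.

We write $A=O^*(A')$ if, for each $\nu>0$, $A\le C_\nu\eps^{-\nu}A'$. Constants may depend on the system and on $g,g'$, but never on $\eps$ or $\delta$.

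\subsection{Counting cells}

We use the following fact~\cite[Chapter~5]{YC}.

\smallskip\noindent
(SA) \emph{A semialgebraic set of dimension at most $d$, contained in a ball of radius $R$, can be covered by $C(R/\rho)^d$ balls of radius $\rho\le R$. The constant $C$ depends only on the ambient dimension and on the number and degrees of the defining polynomials.}
\smallskip

\begin{lem}\label{lem:count}
Let $\mathcal U$ be a set of smooth functions whose derivatives of each positive order are uniformly bounded on $X$. For every $\nu>0$ there is $C$ such that, for all $u\in\mathcal U$, $t\in\R$ and $\sigma\in(0,1]$, at most $C\sigma^{-\nu}\delta^{-(n-1)}$ cells of side $\delta$ contain both a point where $u\le t$ and a point where $u\ge t+\sigma$. This applies to the set of all $\varphi\circ f_w$, for any fixed smooth $\varphi$.
\end{lem}

\begin{pf}
Take an integer $r\ge1/\nu$. Partition $X$ into cells of side $\ell$ comparable to $\sigma^{1/r}$, on each of which a Taylor polynomial of degree $r-1$ approximates $u$ within $\sigma/3$. If $\delta\le\ell$, a cell to be counted meets the level $t+\sigma/2$ of one of these polynomials, and that polynomial is not constant. By (SA) there are $O(\ell^{-n}(\ell/\delta)^{n-1})=O(\ell^{-1}\delta^{-(n-1)})$ such cells. If $\delta>\ell$, the total number $\delta^{-n}$ of cells already satisfies this bound.

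For the last assertion, consider $x^k$ as a function of $x^0\in X$. Its first derivative is bounded by (\ref{eq:stab}). For $r\ge2$ the chain rule gives $D^rx^{k+1}=Df_{p^k}(x^k)D^rx^k+E_k$. Here $E_k$ involves only derivatives of $f_{p^k}$ on $\Omega$ and derivatives of $x^k$ of order less than $r$, so it is uniformly bounded by induction on $r$. Solving the recursion and using $\|Df_w\|\le M\lambda^{|w|}$ bounds $D^rx^k$ by a convergent geometric series. $\blacksquare$
\end{pf}

The next lemma serves for lower bounds.

\begin{lem}\label{lem:box}
Let $t$ be a $C^1$ function on a cube $Q\subseteq X$, with all partial derivatives at least $\alpha>0$. Let $\Delta>0$, and suppose that $K(x)\ne K(x')$ whenever $x,x'\in Q$, $t(x)=\tau$ and $t(x')=\tau+\Delta$. Then a box on which $K$ is constant meets $Q\cap\{t=\tau\}$ in a set of diameter at most $\Delta/\alpha$.
\end{lem}

\begin{pf}
If the box contains $x,y\in Q\cap\{t=\tau\}$, it contains their coordinatewise maximum, where $t\ge\tau+\alpha\|x-y\|$. Its intersection with $Q$ is connected and avoids the level $\tau+\Delta$. Hence $\alpha\|x-y\|<\Delta$. $\blacksquare$
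\end{pf}

\section{Synthesis of Quantized Controllers for Every Margin}

In this section, we show that the worst-case exponent of trees is $\gamma$. A constraint $k$ steps ahead gives $m^k$ conditions on the current state, but these need only be resolved at scale $\eps\lambda^{-k}$. The exponent comes from balancing the two effects.

\subsection{Safety controllers}

For $k\ge-1$, let $\theta_k=\eps(k+1)/(k+2)$. Thus $\theta_{-1}=0$, $\theta_k<\eps$, and
$$
\theta_k-\theta_{k-1}=\frac{\eps}{(k+1)(k+2)}\qquad(k\ge0).
$$
Let $W$ be the set of initial states of trajectories satisfying
\begin{equation}\label{eq:W}
g(x^k)\ge c+\theta_k\qquad\text{for all }k\ge0 .
\end{equation}
Then $\{v\ge c+\eps\}\subseteq W\subseteq S_c$. For $x\in W$, define
$$
\mathcal K(x)=\{p\in P\mid f_p(x)\in W\}.
$$
This set is not empty, because $\theta_k$ increases. Any \emph{determinization} of $\mathcal K$, meaning a map $K$ with $K(x)\in\mathcal K(x)$ on $W$, is an $\eps$-safety controller.

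Following~\cite{Girard13}, start from $X$ and split a cell $B$ unless some mode belongs to $\mathcal K(x)$ for all $x\in B\cap W$. In the latter case, label $B$ with such a mode. We call the result the \emph{bisection tree}.

\begin{definition}
Let $0\le N\le\infty$. A cell $B$ is $N$-\emph{resolved} if, for every finite word $w$ of length $k\le N$, every piece $\varphi$ of $g$ or $g'$, and all $x,y\in B$,
\begin{equation}\label{eq:res}
\varphi(f_w(x))\ge c+\theta_k\ \Longrightarrow\ \varphi(f_w(y))\ge c+\theta_{k-1}.
\end{equation}
\end{definition}

Implication (\ref{eq:res}) is preserved by maxima and minima, so it then holds for $g$ and $g'$ as well.

\begin{lem}\label{lem:res}
Uniformly in $c$, the number of cells that are not $\infty$-resolved is $O^*(\eps^{-\gamma})$. For fixed finite $N$, the number of cells that are not $N$-resolved is $O^*(\eps^{-(n-1)})$, and $O(\eps^{-(n-1)})$ in the affine case.
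\end{lem}

\begin{pf}
If (\ref{eq:res}) fails on a cell of side $\delta$ for a word of length $k$, then (\ref{eq:stab}) gives $C\lambda^k\delta>\eps/(k+2)^2$. Hence $\delta\ge\eps/C'$, $k=O(\log(1/\eps))$, and
$$
m^k=\lambda^{-kh}=O^*\big((\delta/\eps)^h\big).
$$
So only $O^*((\delta/\eps)^h)$ words matter at side $\delta$. By Lemma~\ref{lem:count}, each accounts for $O^*(\delta^{-(n-1)})$ cells. The number of cells of side $\delta$ that are not $\infty$-resolved is therefore
$$
O^*\big(\min\{\delta^{-n},\ \eps^{-h}\delta^{h-n+1}\}\big).
$$
If $h\le n-1$, the second term is $O(\eps^{-(n-1)})$. If $h>n-1$, the first term decreases in $\delta$, the second increases, and both equal $\eps^{-nh/(h+1)}$ at $\delta=\eps^{h/(h+1)}$. Summing over the $O(\log(1/\eps))$ possible sides proves the first assertion.

For finite $N$, the number of words is bounded. In the affine case each word and piece accounts for $O(\delta^{-(n-1)})$ cells, namely cells meeting a hyperplane. Summing over $\delta\ge\eps/C'$ gives the other assertions. $\blacksquare$
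\end{pf}

\begin{thm}\label{th:safe}
For every margin $c$, the bisection tree is an $\eps$-safety controller of size $O^*(\eps^{-\gamma})$, with constants independent of $c$.
\end{thm}

\begin{pf}
Let $B$ be $\infty$-resolved. If $B\cap W$ is empty, $B$ is not split. Otherwise take $x\in B\cap W$ and modes $p^0,p^1,\dots$ realizing (\ref{eq:W}). By (\ref{eq:res}), the trajectory from any $y\in B$ under the same modes satisfies $g(y^{k+1})\ge c+\theta_k$ for all $k\ge0$. Thus $f_{p^0}(B)\subseteq W$, and again $B$ is not split. Lemma~\ref{lem:res} concludes the proof. $\blacksquare$
\end{pf}

\begin{rmk}
The maximal $\infty$-resolved cells are defined without reference to $W$. They form the states of a multi-scale symbolic model, with a $p$-transition from $B$ to $B'$ when $f_p(B)\subseteq X$ and $f_p(B)$ meets $B'$. Every such cell meeting $W$ lies in $S_c$ and is mapped into $W$ by some mode. The usual fixed-point algorithm on this model, which has $O^*(\eps^{-\gamma})$ states, therefore also returns an $\eps$-safety controller.
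\end{rmk}

\subsection{Reachability controllers}

\begin{thm}\label{th:reach}
Let $c$ be a margin, and let $N\le\infty$ bound all finite values of $J_{c+\eps}$. Then some $\eps$-reachability controller is constant on each maximal $N$-resolved cell. In particular, one is always given by a tree of size $O^*(\eps^{-\gamma})$, with constants independent of $c$.
\end{thm}

\begin{pf}
The maximal $N$-resolved cells partition $X$. For such a cell $B$, let $j(B)$ be the least finite $j\le N$ for which some trajectory starting in $B$ satisfies $g(x^k)\ge c+\theta_k$ for $k<j$ and $g'(x^j)\ge c+\theta_j$. Set $j(B)=\infty$ if there is none. Then $j(B)\le J_{c+\eps}(x)$ for all $x\in B$. If $j(B)=0$, (\ref{eq:res}) gives $B\subseteq R_c$.

If $0<j(B)<\infty$, label $B$ with the first mode of such a trajectory. From any $y\in B$, the same word yields $g(y^k)\ge c+\theta_{k-1}$ for $k<j$ and $g'(y^j)\ge c+\theta_{j-1}$. Hence $y$ and $y^1$ lie in $S_c$, and the cell $B'$ of $y^1$ has $j(B')<j(B)$. Induction on $j(B)$ shows that the closed loop reaches $R_c$ safely within $j(B)$ steps. The last assertion follows from Lemma~\ref{lem:res} with $N=\infty$. $\blacksquare$
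\end{pf}

\subsection{Optimality of the exponent}

\begin{thm}\label{th:worst}
Let $n\ge2$, $h>0$ and $\gamma'<\max\{n-1,nh/(h+1)\}$. There are a system with $\log m/\log(1/\lambda)=h$ and a specification, both in the affine case and independent of $\eps$, with the following property. For all small $\eps$, every tree that is an $\eps$-safety or an $\eps$-reachability controller at margin $0$ has at least $\eps^{-\gamma'}$ leaves.
\end{thm}

\begin{pf}
\emph{The system.} Take an odd integer $b\ge5$, and put $m=b+1$ and $\lambda=m^{-1/h}$. We assume $b$ so large that $\lambda\le1/100$. We use the coordinates
$$
s=x_1+\dots+x_n,\qquad y=x_1/2,\qquad z=(x_3,\dots,x_n).
$$
All modes multiply $z$ by $\lambda$, and all sets below are understood as products with $\{\|z\|\le1\}$. So we work in the plane $\xi=(s,y)$. A final homothety places the safe set in $X$ and does not affect the argument. With $e_1=(10,0)$ and $e_2=(0,10)$, the modes are
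$$
f_d(\xi)=\lambda\big(s-dy/b,\ y/b\big)\quad(1\le d\le b-2),
$$
$$
f_\pm(\xi)=\pm\lambda(\xi-e_1),\qquad f_*(\xi)=e_2+\lambda\xi .
$$
Their linear parts have the form $\pm\lambda\left(\begin{smallmatrix}1&-\alpha\\0&\mu\end{smallmatrix}\right)$ with $\alpha,\mu\ge0$ and $\alpha+\mu\le1$. These triangular matrices are closed under multiplication, so (\ref{eq:stab}) holds.

Let $\Gamma=\{0\le s\le y\le1\}$, $\Gamma_+=\Gamma\cap\{s\le y/b\}$ and $\Gamma_-=\Gamma\cap\{s\ge y-y/b\}$. Let $H$ be the square with center $(1+\lambda)e_2$ and half-side $\lambda$. The safe set $S_0$ is the union of the six polytopes
$$
e_1+\Gamma,\quad \Gamma,\quad -\Gamma,\quad f_*(\Gamma_+),\quad f_*(-\Gamma_-),\quad H .
$$
To each polytope associate the minimum of the affine functions defining its facets. Let $g$ be the maximum of these six functions, and $g'$ the one associated with $H$.

\emph{The safe moves.} The sets $f_d(e_1+\Gamma)$ and $f_\pm(\Gamma\cup-\Gamma)$ lie in $\{9\lambda\le|s|\le11\lambda,\ |y|\le\lambda\}$, which misses $S_0$. The set $f_*(e_1+\Gamma)$ lies in $\{s\ge10\lambda,\ y\ge10\}$, which also misses $S_0$, and $f_*(\Gamma\cup-\Gamma)$ misses $H$. Define the \emph{slope} by $t=s/y$ on $\pm\Gamma$ and $t=(s-10)/y$ on $e_1+\Gamma$, where $y\ne0$. The moves that stay in $S_0$ are then as follows.
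\begin{itemize}
\item From $e_1+\Gamma$, only $f_+$ and $f_-$. They preserve $t$ and lead to $\Gamma$ and $-\Gamma$ respectively.
\item From $\pm\Gamma$, the mode $f_d$ if $bt-d\in[0,1]$. It multiplies $y$ by $\lambda/b$ and replaces $t$ by $bt-d$.
\item The mode $f_*$ from $\Gamma$ if $t\le1/b$, and from $-\Gamma$ if $t\ge1-1/b$. Repeating $f_*$ afterwards keeps $\xi$ within $12\lambda^2\le\lambda/2$ of the center of $H$.
\end{itemize}

\emph{Forced decisions.} Let $Q$ be a small cube in the $x$-coordinates, centered at the point of $e_1+\Gamma$ with $t=y=1/2$ and $z=0$. The partial derivatives of $t$ are $(1-t/2)/y$ and $1/y$, so they are bounded below on $Q$ by a positive constant. Call $[t_0,t_0+b^{-k}]$ a \emph{cylinder of rank} $k\ge1$ if $t_0=\sum_{i\le k}d_ib^{-i}$ with $1\le d_i\le b-2$. Let $0<r\le b^{-k-1}/2$, and let $x\in Q$ have slope $t_0+r$.

After $f_+$ or $f_-$, the only safe continuation is $f_{d_1},\dots,f_{d_k}$. Before each of these steps the slope lies in $(1/b,1-1/b)$, and at the end it is $b^kr\in(0,1/(2b)]$. In $-\Gamma$ there is then no safe move, whereas in $\Gamma$ one can apply $f_*$ forever. On this second trajectory, $y$ is of order $(\lambda/b)^j$ after $f_{d_1},\dots,f_{d_j}$. So every state lies in one of the six polytopes, at a distance from its boundary of at least a constant times $\lambda^kr$. Thus there is $\kappa>0$, independent of $k$ and $r$, such that $g\ge\kappa\lambda^kr$ along this trajectory and eventually $g'\ge\kappa\lambda^kr$. The slope $t_0+b^{-k}-r$ is symmetric. Consequently, if $\eps\le\kappa\lambda^kr$, a controller of either kind satisfies on $Q$
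\begin{equation}\label{eq:forced}
K=+\ \text{ where } t=t_0+r,\qquad K=-\ \text{ where } t=t_0+b^{-k}-r .
\end{equation}

\emph{Counting.} Fix a cylinder $I_0$ of large rank $k_0$ with all digits $(b-1)/2$. It contains $1/2$. For $\tau\in I_0$, the set $Q\cap\{t=\tau\}$ contains a graph over a fixed cube in the variables $x_2,\dots,x_n$. In the situation of Lemma~\ref{lem:box}, at least a constant times $\Delta^{-(n-1)}$ leaves therefore meet this set.

First take two adjacent cylinders of rank $k_0+1$ in $I_0$, and $r=\eps/(\kappa\lambda^{k_0+1})$. At their common endpoint, (\ref{eq:forced}) allows us to take $\Delta=2r$. This gives a lower bound of order $\eps^{-(n-1)}$.

Next take $r=b^{-k-1}/2$, with the largest $k$ such that $\eps\le\kappa\lambda^kr$. Then $\eps$ is of order $(\lambda/b)^k$. Each of the $(b-2)^{k-k_0}$ cylinders of rank $k$ in $I_0$ provides a level with $K=+$ and $\Delta\le b^{-k}$. No leaf meets two of these levels in $Q$, because a level with $K=-$ lies between them. The number of leaves is thus at least of order $(b-2)^kb^{k(n-1)}$. The corresponding exponent of $1/\eps$ is
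$$
\frac{\log(b-2)+(n-1)\log b}{\log b+h^{-1}\log(b+1)},
$$
which tends to $nh/(h+1)$ as $b\to\infty$. $\blacksquare$
\end{pf}

\section{Complexity Reduction for Almost Every Margin}

The preceding construction uses a margin at which trajectories can stay for a long time close to the boundary of the viability kernel. We now show that much smaller controllers exist for almost every margin, whatever the system. In this section, constants may depend on the margin.

\subsection{Regular margins}

Let $u:\Omega\to\R$ be Lipschitz. We say that $c$ is \emph{regular for} $u$ if there are $\eta>0$ and $N$ such that every trajectory $x^0,\dots,x^N$ in $\Omega$ contains a point where $|u-c|>\eta$.

\begin{lem}\label{lem:regular}
Almost every real number is regular for $u$.
\end{lem}

\begin{pf}
Let $Z$ be the set of two-sided trajectories $(x^k,p^k)_{k\in\Z}$ in $\Omega$ along which $u$ is constant, and let $\chi:Z\to\R$ give this constant. The space $Z$ is compact and shift-invariant, and $\chi$ is continuous and invariant. If $c$ is not regular, there are trajectories $x^{-N},\dots,x^N$ with $|u-c|\le1/N$ for every $N$. A diagonal limit shows that $c$ belongs to the compact set $E=\chi(Z)$.

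Suppose that $E$ has Lebesgue measure $|E|>0$. Lift the uniform distribution on $E$ to a probability measure on $Z$, average its shifts, and take a weak limit. This gives an invariant probability measure under which $\chi$ is still uniform on $E$. Write $\mathsf H$ for Shannon entropy, $w_k=p^0\cdots p^{k-1}$, and $\mathsf h=\lim\mathsf H(w_k)/k$.

Let $\zeta$ be an invariant random variable with finitely many values. The sequence $\mathsf H(w_k\mid\zeta)$ is subadditive and differs from $\mathsf H(w_k)$ by at most $\mathsf H(\zeta)$. Hence $\mathsf H(w_k\mid\zeta)\ge k\mathsf h$ for every $k$, and
\begin{equation}\label{eq:entropy}
\mathsf H(\zeta)-\mathsf H(\zeta\mid w_k)=\mathsf H(w_k)-\mathsf H(w_k\mid\zeta)\le\mathsf H(w_k)-k\mathsf h .
\end{equation}
The right-hand side is $o(k)$ and does not depend on $\zeta$.

Now take $\zeta=\lfloor\lambda^{-k}\chi\rfloor$. Each value has probability at most $\lambda^k/|E|$, so $\mathsf H(\zeta)\ge k\log(1/\lambda)+\log|E|$. By (\ref{eq:stab}), the word $w_k$ determines $x^k$, hence $\chi=u(x^k)$, up to $O(\lambda^k)$. So $\mathsf H(\zeta\mid w_k)=O(1)$. This contradicts (\ref{eq:entropy}) for large $k$. $\blacksquare$
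\end{pf}

\subsection{Determinization of safety controllers}\label{sec:det}

Let $c_0$ be regular for $v$. Choose $\eta$ and $N$ so that every trajectory of $N$ steps in $\Omega$ contains a point where $|v-c_0|>4\eta$. We consider margins $c\in I=[c_0-\eta,c_0+\eta]$ and precisions $\eps\le\eta$. By Lemma~\ref{lem:regular}, countably many such intervals cover almost all margins, so it is enough to work in one of them.

Fix a max-min function $T$ with affine pieces such that $v-2\eta\le T\le v-\eta$ on $\Omega$. One can take $T(x)=\max_i\big(v(z_i)-\Lambda\|x-z_i\|\big)-\eta$, where $\Lambda$ is a Lipschitz constant of $v$ and the $z_i$ form a fine finite net of $\Omega$. Define
$$
U(x)=\max_{0\le j\le N}\ \max_{p^0,\dots,p^{j-1}}\ \min\big\{g(x^0)-\theta_0,\dots,g(x^{j-1})-\theta_{j-1},\ T(x^j)\big\},
$$
where $x^0=x$, and put
$$
a_p=U\circ f_p,\qquad a=\max_{p\in P}a_p,\qquad \sigma=\frac{\eps}{(N+1)(N+2)} .
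$$
The $a_p$ are max-min functions that \emph{do not depend on} $c$. Let $\Psi$ be the list of their pieces. Each piece has the form $\varphi-t\eps$, with $\varphi$ smooth and $t\in[0,1)$, and the finite list of pairs $(\varphi,t)$ does not depend on $\eps$. Let $L\ge1$ be a common Lipschitz constant of the pieces on $X$.

\begin{lem}\label{lem:slack}
If $x\in W$, then $a(x)\ge c+\sigma$, and every mode $p$ with $a_p(x)\ge c$ belongs to $\mathcal K(x)$.
\end{lem}

\begin{pf}
Take a trajectory from $x$ satisfying (\ref{eq:W}). Along it $v\ge c\ge c_0-\eta$. So for some $j\le N$ we have $v(x^{j+1})>c_0+4\eta\ge c+3\eta$, and then $T(x^{j+1})\ge c+\eta\ge c+\sigma$. For $k<j$,
$$
g(x^{k+1})-\theta_k\ge c+\theta_{k+1}-\theta_k\ge c+\sigma .
$$
Hence $a(x)\ge U(x^1)\ge c+\sigma$.

Now let $y=f_p(x)$ satisfy $U(y)\ge c$. Some trajectory from $y$ has $g(y^k)\ge c+\theta_k$ for $k<j$ and $T(y^j)\ge c$. Then $v(y^j)\ge c+\eta\ge c+\eps$, so this trajectory can be continued to satisfy (\ref{eq:W}). Thus $y\in W$. $\blacksquare$
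\end{pf}

It therefore suffices to choose a mode that maximizes $a_p(x)$ up to $\sigma$. This requires only approximate comparisons between pieces.

\begin{lem}\label{lem:compare}
Let $\tilde a_p$ be finitely many max-min functions, and let $x,x'$ be points such that, for every difference $u$ of two of their pieces,
\begin{equation}\label{eq:compare}
u(x')\ge0\ \Longrightarrow\ u(x)\ge-\sigma .
\end{equation}
If $p$ maximizes $\tilde a_p(x')$, then $\tilde a_p(x)\ge\max_q\tilde a_q(x)-\sigma$.
\end{lem}

\begin{pf}
Write each function as a maximum of minima, and fix $q$. Choose the sets of pieces $A$ and $A'$ whose minima realize $\tilde a_p(x')$ and $\tilde a_q(x)$ respectively. Some $\psi'\in A'$ satisfies $\psi'(x')\le\tilde a_q(x')\le\tilde a_p(x')\le\psi(x')$ for all $\psi\in A$. By (\ref{eq:compare}), $\psi(x)\ge\psi'(x)-\sigma\ge\tilde a_q(x)-\sigma$ for all $\psi\in A$. Since $\tilde a_p(x)\ge\min_{\psi\in A}\psi(x)$, the result follows. $\blacksquare$
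\end{pf}

\begin{thm}\label{th:safe2}
For almost every margin, the bisection tree has size $O^*(\eps^{-(n-2)})$. In the affine case, for almost every margin, its size is $O(\eps^{-(n-2)})$ if $n\ge3$ and $O(\log(1/\eps))$ if $n=2$.
\end{thm}

\begin{pf}
Call a cell $B$ of side $\delta$ \emph{active} if both of the following hold:
\begin{itemize}
\item[(A1)] $|a(x_B)-c|\le L\delta$;
\item[(A2)] some difference of two pieces in $\Psi$ takes on $B$ both a value $\ge0$ and a value $<-\sigma$.
\end{itemize}
Only active cells are split. Indeed, let $p$ maximize $a_p(x_B)$. If $a(x_B)<c-L\delta$, then $B\cap W=\emptyset$ by Lemma~\ref{lem:slack}. If $a(x_B)>c+L\delta$, then $a_p\ge c$ on $B$. If (A2) fails, Lemma~\ref{lem:compare} gives $a_p\ge a-\sigma\ge c$ on $B\cap W$. In each case $p\in\mathcal K(x)$ for all $x\in B\cap W$.

Let $\delta_*$ be the largest power of $1/2$ with $L\delta_*\le\sigma/8$. It is of order $\eps$, and (A2) fails when $\delta\le\delta_*$. Condition (A2) does not involve $c$, and by Lemma~\ref{lem:count} it holds for $O^*(\delta^{-(n-1)})$ cells of side $\delta$. Each of these satisfies (A1) only for $c$ in an interval of length $2L\delta$. The number $A_\delta(c)$ of active cells of side $\delta$ therefore satisfies
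\begin{equation}\label{eq:average}
\int_I A_\delta(c)\,dc=O^*\big(\delta^{-(n-2)}\big).
\end{equation}
Sum over $\delta>\delta_*$ and fix $\nu>0$. By Markov's inequality, the $c\in I$ with more than $\eps^{-(n-2)-2\nu}$ active cells form a set of measure $O(\eps^\nu)$. This is summable over the powers $\eps$ of $1/2$. The Borel--Cantelli lemma, applied along a sequence $\nu\to0$, proves the first assertion.

In the affine case, the pieces differ from fixed affine functions $\varphi_i$ by $O(\eps)=O(\delta)$. By (A2), an active cell lies within $O(\delta)$ of one of the finitely many hyperplanes $\{\varphi_i=\varphi_j\}$, where $\varphi_i-\varphi_j$ is not constant. By (A1), some $\varphi_k$ is within $O(\delta)$ of $c$ on the cell. Exclude the finitely many $c$ for which some $\varphi_k$ is identically $c$ on one of these hyperplanes. If $\varphi_k$ is constant on the hyperplane, the two conditions are incompatible for small $\delta$. Otherwise they confine the cell to an $O(\delta)$-neighborhood of an affine subspace of codimension two. Thus $A_\delta(c)=O(\delta^{-(n-2)})$, and we sum over $\delta>\delta_*$. $\blacksquare$
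\end{pf}

The bisection procedure does not use $\eta$, $N$ or $T$, which appear only in the analysis. It gains two dimensions because it refines only where the state is close to the boundary of the domain \emph{and} two pieces are in competition.

\subsection{Determinization of reachability controllers}

\begin{thm}\label{th:reach2}
For almost every margin, some $\eps$-reachability controller is a tree of size $O^*(\eps^{-(n-1)})$, and of size $O(\eps^{-(n-1)})$ in the affine case.
\end{thm}

\begin{pf}
Let $v'_j(x)$ be the maximum of $\min\{g(x^0),\dots,g(x^{i-1}),g'(x^i)\}$ over all trajectories of $i\le j$ steps from $x$. Then $J_c(x)\le j$ if and only if $v'_j(x)\ge c$. The functions $v'_j$ increase with $j$, are bounded by $g$, and have a common Lipschitz constant on $\Omega$. They thus converge uniformly to a Lipschitz function $v'$.

Let $c$ be regular for $v'$, with constants $\eta$ and $N$. Choose $j_0$ with $v'-v'_{j_0}\le\eta/2$, and let $\eps\le\eta/2$. Along a trajectory realizing a finite value of $J_{c+\eps}$ we have $v'\ge c+\eps$. If it has at least $N$ steps, then within $N$ steps it visits a point where $v'>c+\eta$. At that point $J_{c+\eps}\le j_0$. So all finite values of $J_{c+\eps}$ are at most $N+j_0$, and we conclude by Theorem~\ref{th:reach} and Lemmas~\ref{lem:res} and~\ref{lem:regular}. $\blacksquare$
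\end{pf}

\subsection{Representation using algebraic decision diagrams}

We return to safety, with the notation of Section~\ref{sec:det}. There are few large cells, and small cells pose few distinct comparison problems. A diagram can exploit both facts. Put
$$
\omega=\frac{\sigma}{4(1+\log_2(1/\delta_*))},
$$
and let $[t]_A$ denote the truncation of $t$ to $[-A,A]$. Given max-min functions $\tilde a_p$ with pieces in $\Psi$, call two cells $B,B'$ of side $\delta$ \emph{close} if
$$
\big|[u(x_B+y)]_\sigma-[u(x_{B'}+y)]_\sigma\big|\le\omega
$$
for all $y\in[0,\delta)^n$ and all differences $u$ of two of their pieces.

\begin{lem}\label{lem:share}
Let $\mathcal B$ be a family of cells of side at least $\delta_*$, closed under splitting down to side $\delta_*$. Suppose that its cells of side $\delta$ can be divided into $D_\delta$ classes of mutually close cells. Then there is a diagram with $O(\sum_\delta D_\delta)$ nodes and an entry node for each $B\in\mathcal B$. From this entry node, it reads the remaining digits of $x\in B$ and returns a mode $p$ with $\tilde a_p(x)\ge\max_q\tilde a_q(x)-\sigma$.
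\end{lem}

\begin{pf}
Choose a representative of each class. For a representative of side $\delta>\delta_*$, create $2^n-1$ nodes that read one digit of each coordinate, identify a subcell, and pass to the representative of that subcell. For a representative $B$ of side $\delta_*$, create a sink labeled by a maximizer of $\tilde a_p(x_B)$. The entry node of a cell is that of its representative.

Follow the evaluation at $x$. Each time a cell is replaced by its representative, translate the current point with the cell; its unread digits do not change. There are at most $1+\log_2(1/\delta_*)$ translations, and each changes every $[u]_\sigma$ by at most $\omega$. Moving finally to the corner $x'$ of the last cell changes it by at most $2L\delta_*\le\sigma/4$. Hence $|[u(x)]_\sigma-[u(x')]_\sigma|\le\sigma/2$. This implies (\ref{eq:compare}), and Lemma~\ref{lem:compare} applies. $\blacksquare$
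\end{pf}

\begin{thm}\label{th:add}
Let
$$
\beta=\frac{(n-1)(n-2)}{2n-3},\qquad \baff=\frac{\lfloor(n-1)^2/4\rfloor}{n-1}.
$$
For almost every margin, some $\eps$-safety controller is a diagram of depth $O(\log(1/\eps))$ and size $O^*(\eps^{-\beta})$. In the affine case, $\beta$ can be replaced by $\baff$.
\end{thm}

\begin{pf}
For $n=2$ this follows from Theorem~\ref{th:safe2}, so let $n\ge3$. We construct determinizations of $\mathcal K$ that use no cell smaller than $\delta_*$. By the Borel--Cantelli argument of Theorem~\ref{th:safe2}, it is enough to bound their size by a function of $c$ whose integral over $I$ has the stated order.

\emph{General case.} Take $\tilde a_p=a_p$, and let $\delta_0$ be a power of $1/2$ of order $\eps^{(n-1)/(2n-3)}$. Note that $\delta_0^2=o(\omega)$. Build the bisection tree down to side $\delta_0$. By (\ref{eq:average}), this part contributes $O^*(\delta_0^{-(n-2)})=O^*(\eps^{-\beta})$. Let $\mathcal B$ consist of the active cells of side $\delta_0$ and their subcells of side at least $\delta_*$. Complete the tree by Lemma~\ref{lem:share}. By Lemma~\ref{lem:slack}, the result is a determinization of $\mathcal K$.

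It remains to count the classes. For $\delta_*\le\delta\le\delta_0$, put $\rho=\omega/(4n\delta)$, which is at most $1$ for small $\eps$. With $A=18L+1$, define the uniformly bounded map
$$
\Theta(x)=\Big(a(x),\ \big([u(x)/\delta]_A,\ \nabla u(x)\big)_u\Big),
$$
where $u$ ranges over the differences of pieces. If $\|\Theta(x_B)-\Theta(x_{B'})\|\le\rho$, then $B$ and $B'$ are close. To see this, suppose first that $|u(x_B)|$ and $|u(x_{B'})|$ are at most $A\delta$. Taylor's formula gives
$$
|u(x_B+y)-u(x_{B'}+y)|\le(n+1)\rho\delta+O(\delta_0^2)\le\omega .
$$
Otherwise, both values have the same sign and absolute value at least $18L\delta$. Then $|u|\ge16L\delta\ge\sigma$ on both cells, and the truncations coincide.

Next, $\Theta(X)$ can be covered by $O^*(\rho^{-n})$ sets of diameter $\rho$. Indeed, for any $r$, divide $X$ into $O(\eps^{-2n/r})$ cubes on which Taylor polynomials of degree $r$ approximate the pieces and their gradients within $\eps^2$. Using these polynomials changes $\Theta$ by $O(\eps^2/\delta)=o(\rho)$. The image of each cube then becomes a bounded semialgebraic set of dimension at most $n$. By the Tarski--Seidenberg theorem, the number and degrees of its defining polynomials are bounded independently of $\eps$ and $\delta$. So (SA) applies, and $r$ is arbitrary.

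This cover does not depend on $c$, and we use it to form the classes. For $B\in\mathcal B$, (A1) gives $|a(x_B)-c|\le2L\delta_0=O(\rho)$. Since $a$ is a coordinate of $\Theta$, each set of the cover is used only for $c$ in an interval of length $O(\rho)$. The number of classes of side $\delta$ is therefore bounded by a function with integral
$$
O^*\big(\rho^{-(n-1)}\big)=O^*\big((\delta_0/\eps)^{n-1}\big)=O^*(\eps^{-\beta}).
$$

\emph{Affine case.} On a given cell, each piece is everywhere less than $c$, everywhere greater than $c+\sigma$, or takes a value in $[c,c+\sigma]$. In the last case we call it \emph{live}. This classification is the \emph{pattern} of the cell, and the number of patterns is bounded. The \emph{rank} $j$ of a pattern is the dimension of the span of the gradients of differences of live pieces. Starting from $X$, split a cell of side $\delta$ and rank $j$ if $\delta>\max\{\delta_*,\eps^{j/(n-1)}\}$. Cells of rank $0$ are never split.

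Fix a pattern of rank $j\ge1$. On a cell of side $\delta\ge\delta_*$ with this pattern, all differences of live pieces are $O(\delta)$. This restricts the cell to a list of $O(\delta^{-(n-j)})$ cells that is independent of $c$. A given piece is live on a given cell only for $c$ in an interval of length $O(\delta)$. So the number of cells of side $\delta$ with this pattern has integral $O(\delta^{-(n-1-j)})$. For cells that are split, this is $O(\eps^{-j(n-1-j)/(n-1)})$ if $j<n$, and $O(1)$ if $j=n$.

Now consider the leaves with a fixed pattern, of any rank $j$. Define $\tilde a_p$ by replacing in $a_p$ the pieces below $c$ by $-\infty$ and those above $c+\sigma$ by $+\infty$. On these leaves, $a_p\ge t$ is equivalent to $\tilde a_p\ge t$ for every $t\in[c,c+\sigma]$. If some $\tilde a_p$ is identically $+\infty$, or all are identically $-\infty$, a constant mode suffices. Otherwise, discard those equal to $-\infty$. The rest are max-min functions of the live pieces. Apply Lemma~\ref{lem:share} to these leaves and their subcells. By Lemma~\ref{lem:slack}, we again obtain a determinization of $\mathcal K$.

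Since the pieces are affine, two cells of equal side are close as soon as the vectors of live differences at their corners are within $\omega$. These vectors lie in an affine space of dimension $j$. Their norm is $O(\eps^{j/(n-1)})$ if $j<n$, and $O(\eps)$ if $j=n$. The number of classes of each side is thus $O^*(\eps^{-j(n-1-j)/(n-1)})$ if $j<n$, and $O^*(1)$ if $j=n$. The maximum of $j(n-1-j)/(n-1)$ over integers $j$ is $\baff$. $\blacksquare$
\end{pf}

\subsection{Optimality of the exponents}

\begin{thm}\label{th:lower}
For each statement below, there are a system with two affine modes, a specification and a constant $\kappa>0$ for which the statement holds at all margins in an open interval and for all small $\eps$.
\begin{enumerate}
\item[(a)] Affine case, $n\ge3$: every tree that is an $\eps$-safety controller has size at least $\kappa\eps^{-(n-2)}$. This persists under $C^1$-small perturbations of the modes and pieces.
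\item[(b)] Affine case, $n\ge2$: every tree that is an $\eps$-reachability controller has size at least $\kappa\eps^{-(n-1)}$.
\item[(c)] General case, $n\ge3$: every diagram that is an $\eps$-safety controller has size at least $\kappa\eps^{-\beta}$.
\item[(d)] Affine case, $n\ge3$: every diagram that is an $\eps$-safety controller has size at least $\kappa\eps^{-\baff}$.
\end{enumerate}
\end{thm}

\begin{pf}
Let $\one=(1,\dots,1)$, $f_0(x)=\frac14x+\frac3{32}\one$ and $f_1(x)=\frac14x+\frac{21}{32}\one$. These maps preserve $Y=[\frac18,\frac78]^n$. Let $Q$ be a small closed cube centered at $\frac12\one$. The seven cubes $Q$, $f_p(Q)$ and $f_p(f_q(Y))$ are disjoint. We can prescribe max-min functions with values in $[-1,1]$ independently on them. To do so, take the minimum of each prescribed function with a pyramid that is at least $1$ on its own cube and at most $-1$ on the others and outside $X$, and then take the maximum over the cubes. This introduces only affine pieces.

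Given max-min functions $a_0,a_1$ with $|a_p|\le1/4$ on $Q$, choose $g$ with $g\circ f_p=a_p$ on $Q$, and $g=1$ on $Q$ and on each $f_p(f_q(Y))$. Then $v=\max\{a_0,a_1\}$ on $Q$. For $c$ near $0$, every $\eps$-safety controller therefore satisfies on $Q$
\begin{equation}\label{eq:forced2}
a_p(x)\ge c+\eps\ \text{ and }\ a_{1-p}(x)\le c-\eps\quad\Longrightarrow\quad K(x)=p .
\end{equation}

\emph{(a)} Take $a_0=\sum_i(x_i-\frac12)$ and $a_1=\sum_i i(x_i-\frac12)$. All $2\times2$ minors of the Jacobian of $\mathbf a=(a_0,a_1)$ are nonzero. After a small perturbation, (\ref{eq:forced2}) still holds with $a_p=g\circ f_p$, and $\mathbf a$ is $C^1$-close to this affine map. We use only these facts.

Suppose that a leaf contains two points $x,x'\in Q$ where $\mathbf a=(c+\eps,c-\eps)$, and let $D=\|x-x'\|$. The vector $x-x'$ is nearly annihilated by a matrix with no zero column. So two of its coordinates have absolute value at least $\kappa_1D$, for a constant $\kappa_1>0$. The leaf then contains a square of side $\kappa_1D$ in these two directions, centered at the midpoint of $x$ and $x'$. The corresponding minor is nonzero, so the image of this square under $\mathbf a$ contains a disc of radius $\kappa_2D$ about the image of the midpoint. If the perturbation is small, the center of this disc is within $\kappa_2D/2$ of $(c+\eps,c-\eps)$. By (\ref{eq:forced2}), the disc cannot contain $(c-\eps,c+\eps)$. Hence $D=O(\eps)$. Since $\{\mathbf a=(c+\eps,c-\eps)\}$ contains a graph over a fixed cube of dimension $n-2$, the bound follows.

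\emph{(b)} Let $g=1$ on $Y$ and $g\le-1$ outside $X$, and put $t=\sum_i(x_i-\frac12)$. Prescribe $g'\circ f_0=t$ on $Q$, $g'=1$ on $f_1(f_1(Y))$, and $g'=-1$ on the other five cubes. Then replace $g'$ by $\min\{g,g'\}$. At points of $Q$ where $t=c+\eps$, we have $J_{c+\eps}=1$, which forces $K=0$. Where $t=c-\eps$, we have $J_{c+\eps}=2$, which forces $K=1$. Apply Lemma~\ref{lem:box} with $\Delta=2\eps$.

For (c) and (d), take $a_0=x_n-\frac12+F$ and $a_1=x_n-\frac12-F$, where $F$ depends only on $x_1,\dots,x_{n-1}$. On the hyperplane $x_n=\frac12+c$, (\ref{eq:forced2}) forces $K=0$ where $F\ge\eps$ and $K=1$ where $F\le-\eps$. Associate with each cell $B$ of side $\delta$ the node at which the evaluation stands after the digits defining $B$ have been read. If $B$ and $B'$ have the same node, then
\begin{equation}\label{eq:same}
K(x_B+\xi)=K(x_{B'}+\xi)\qquad\text{for all }\xi\in[0,\delta)^n .
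\end{equation}
Write $x=(z,y,x_n)$ with $z\in\R^d$, $y\in\R^j$ and $d+j=n-1$. We take $F=\min_{i\le j}(y_i-q_i(z))$ for a map $q$ with $q(\frac12\one)=\frac12\one$. Let $z$ range over the points of $\delta\Z^d$ in a small fixed cube about $\frac12\one$. Let $B(z)\subseteq Q$ be the cell containing $(z,q(z),\frac12+c)$, and let $\pi(z)\in[0,1)^j$ be the fractional part of $q(z)/\delta$. Put $\rho=\eps/\delta$.

\emph{(c)} Take $j=1$, $d=n-2$ and $q(z)=\frac12+\alpha(z\cdot z-d/4)$, where $\alpha=1/(100n)$. Choose $\delta$ of order $\eps^{(n-1)/(2n-3)}$, so that $\rho^{d+1}$ is of order $\delta^d$. Keep only the points with $\pi(z)\in[\frac14,\frac34]$. They form a fixed positive fraction of all points, because increasing $z_1$ by $\delta$ increases $q/\delta$ by an amount between $\alpha/2$ and $2\alpha$. Within $B(z)$, the graph of $q$ has height
$$
G_z(\zeta)=\delta\pi(z)+\alpha(2z\cdot\zeta+\zeta\cdot\zeta)\in[0,\delta),\qquad \zeta\in[0,\delta)^d .
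$$
If $|G_z(\zeta)-G_{z'}(\zeta)|\ge2\eps$ for some $\zeta$, then the height midway between the two graphs forces different modes in the two cells. So if $B(z)$ and $B(z')$ have the same node, (\ref{eq:same}) gives
$$
|\delta(\pi(z)-\pi(z'))+2\alpha(z-z')\cdot\zeta|<2\eps\qquad\text{for all }\zeta .
$$
Hence $|\pi(z)-\pi(z')|<2\rho$ and $\|z-z'\|\le4\rho/\alpha$.

We count the pairs with $z\ne z'$ that satisfy these conditions. There are $O((\rho/\delta)^d)$ choices of $k=(z-z')/\delta\in\Z^d\setminus\{0\}$. For each choice, the number $(q(z)-q(z'))/\delta=2\alpha k\cdot z'+\alpha\delta\,k\cdot k$ must be within $2\rho$ of an integer. Pick $i$ with $k_i\ne0$ and fix the other coordinates of $z'$. As $z'_i$ varies, this number moves in steps of $2\alpha|k_i|\delta\le8\rho$ and passes near $O(|k_i|)$ integers. So $O(\rho/\delta)$ values of $z'_i$ qualify, and $O(\rho\delta^{-d})$ points $z'$ in all.

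Including the diagonal, the number of pairs with the same node is thus $O(\delta^{-d}+\rho^{d+1}\delta^{-2d})=O(\delta^{-d})$. By the Cauchy--Schwarz inequality, the number of nodes is at least of order $\delta^{-2d}/\delta^{-d}=\delta^{-d}$, which is of order $\eps^{-\beta}$.

\emph{(d)} Take $j=\lfloor(n-1)/2\rfloor$. There exists a badly approximable $j\times d$ matrix $G$, that is, one for which
$$
\operatorname{dist}(Gk,\Z^j)\ge\kappa_3\|k\|^{-d/j}\qquad\text{for all }k\in\Z^d\setminus\{0\},
$$
with $\kappa_3>0$~\cite{Schmidt}. Put $q(z)=\frac12\one+G(z-\frac12\one)$. The vectors $\pi(z)$ are then mutually $\kappa_3\delta^{d/j}$-separated. Let $\delta$ be the smallest power of $1/2$ with $\kappa_3\delta^{d/j}\ge2\eps/\delta$. It is of order $\eps^{j/(n-1)}$.

Discard the points for which some coordinate of $\pi(z)$ exceeds $1-2\rho$. By separation, there are only $O(\delta^{-d(j-1)/j})=o(\delta^{-d})$ of them. Two distinct remaining points can be ordered so that $\pi_i(z')\ge\pi_i(z)+2\rho$ for some $i$. Consider the point of $B(z)$ with coordinates $(z,q(z)+\eps\one,\frac12+c)$. There $F=\eps$, while $F\le-\eps$ at the corresponding point of $B(z')$. By (\ref{eq:same}), the two cells have different nodes. The number of nodes is therefore at least of order $\delta^{-d}$, that is, of order $\eps^{-jd/(n-1)}=\eps^{-\baff}$. $\blacksquare$
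\end{pf}

\section{Example}

We illustrate the bounds on the two-room thermal model of~\cite{Girard13}. It is a planar switched affine system with modes $p\in\{0,1\}$, sampling period $5$, and state matrices
$$
A_p=\begin{pmatrix}-0.055-0.0083\,p&0.05\\0.05&-0.0533\end{pmatrix}.
$$
These matrices are symmetric, with eigenvalues below $-0.0041$. So (\ref{eq:stab}) holds with $\lambda=e^{-0.0205}$, which gives $h\approx34$ and $\gamma\approx1.94$. For this slowly contracting system, Theorems~\ref{th:safe} and~\ref{th:reach} improve only slightly on the grid.

The bounds for almost every margin are much stronger. For the safe set $[20+c,22-c]^2$ and almost every $c\in(-1,1)$, Theorem~\ref{th:safe2} gives a tree with $O(\log(1/\eps))$ nodes. For reaching this set while remaining in $[17.5+c,22.5-c]^2$, Theorem~\ref{th:reach2} gives $O(1/\eps)$ nodes. These orders are the logarithm and the square root of the grid size. They are consistent with the $27$ and $2249$ nodes reported in~\cite{Girard13} for grids of a million points. Those two figures are not consequences of our theorems, since they concern one particular margin and different set-valued controllers.

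The effect of node sharing appears in higher dimension. For $n=10$ and almost every margin, the safety exponent is $8$ for trees, $72/17\approx4.24$ for diagrams, and $20/9\approx2.22$ for diagrams in the affine case.

\section{Conclusion}

We have determined the size exponents listed in Table~\ref{tab} for quantized controllers of smooth, incrementally exponentially stable switched systems. A uniform grid is always wasteful by a power of the precision. For safety, bisection with determinization attains the optimal exponent among axis-parallel trees, both over all margins and for almost every margin. In the latter case, decision diagrams roughly halve the exponent again.

These results concern storage, for a fixed system as $\eps\to0$. They do not bound the offline computation time, and the constants for almost every margin are not explicit. It remains to find bounds that are uniform in the sampling period, to treat disturbances, and to decide whether other variable orders can lower the exponents for diagrams.

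\end{document}
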